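# Short Proofs of Existence and Necessary Optimality for Sparsity Optimization in Sequence Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least squares problems for a bounded operator on $\ell^2$ with an $\ell^p$ penalty, $p\in[0,1]$, are considered. Short, self-contained proofs are given for the existence result and the complementarity conditions of Ito and Kunisch, under their hypotheses. For $p=0$ existence is proved for operators with closed range and finite dimensional nullspace. The points whose cost exceeds the infimum by less than the penalty parameter are shown to form a bounded set, so that the direct method applies. The complementarity conditions are read off from one identity and Bernoulli's inequality.

**Keywords** sparsity optimization, $\ell^0$ penalty, direct method, complementarity condition, Bernoulli's inequality.

**MSC Classification** 49J27, 49K27, 90C26.

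## 1 Introduction

This paper is concerned with the problem

$$\min_{x\in\ell^2}\; J_p(x)=\frac12|Ax-b|_2^2+\beta\,\Phi_p(x),\qquad \Phi_p(x)=\sum_{k=1}^\infty |x_k|^p\in[0,\infty]. \tag{1.1}$$

Here $\ell^2$ is the real sequence space, $A\in\mathcal L(\ell^2)$, $b\in\ell^2$, $\beta>0$ and $0\le p\le1$. We set $|0|^0=0$ and $|t|^0=1$ for $t\ne0$, so that $\Phi_0(x)$ is the cardinality of $\operatorname{supp}x=\{k:x_k\neq0\}$. The columns of $A$ are $A_i=Ae_i$, its nullspace is $N(A)$, and $m_p=\inf J_p\le\frac12|b|_2^2$. A solution of (1.1) is a global minimizer.

The central result of Ito and Kunisch [IK] has two parts. First, (1.1) has a solution if $p>0$, and also if $p=0$ and

$$\text{(H)}\qquad A \text{ has closed range and } \dim N(A)<\infty$$

[IK, Theorems 2.1 and 2.3]. Second, every solution satisfies a complementarity system, in which an explicit threshold separates the zero from the nonzero coordinates [IK, Theorems 2.2 and 2.5]. Our objective is to prove both parts at full strength by shorter arguments. We use only basic Hilbert space theory, Fatou's lemma and one-variable calculus. The algorithms of [IK] are not discussed.

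We first compare with earlier work on existence. For $p>0$ the proof in [IK] follows [Z] and uses a re-parametrization and a duality mapping. That the direct method suffices in this case is known [G]. The difficult case is $p=0$, where $J_0$ need not be coercive and solutions can fail to exist [Lo]. Matrices are treated in [N], and operators which are bounded below with respect to a sequence norm in [PH]. Under (H) the only proof we know is that of [IK], which follows the recession method of [AT, BBGT]. It solves a family of auxiliary problems with an additional term $\frac\epsilon2|x|_2^2$. It then excludes blow-up of their solutions by proving strong convergence of the normalized solutions and estimating norms along the limit direction.

We need neither the auxiliary problems nor this norm estimate. From [IK] we keep the observation that an unbounded sequence of bounded cost produces a finitely supported null vector. We use this vector to delete a coordinate, which lowers the cost by at least $\beta$. This is impossible below the level $m_0+\beta$, so minimizing sequences are bounded. Deleting a coordinate with a null vector is the classical step in Carathéodory's theorem. For matrices it corresponds to the linear independence of the columns used by a solution [N]. We have not found its use for near-minimizers under (H) in the literature.

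The optimality condition reduces to a scalar problem, whose threshold appears already in [KF]; see [SY] for a recent account. In [IK] it is found by locating an inflection point, counting critical points and comparing local minima, with separate arguments for $p=0$ and $p=1$. The simplest derivation known to us is that of Huang, Jiao, Jin, Liu, Lu and Yang [HJ, Lemmas 3.1–3.4], which also covers other penalties. They divide the scalar cost by the variable, show that the resulting function attains its infimum, compute the minimum for each penalty, and deduce three implications. The division is their device. We combine it with a scaling which turns the quotient into the remainder in Bernoulli's inequality, so that one identity replaces these steps. For this part the gain is a shortening of their argument, not a new principle. Remark 2.2 shows that the one inequality which remains is itself a consequence of the result.

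The paper is organized as follows. Section 2 contains the two proofs. In Section 3 they are combined to pass to the limit $p\to0^+$ under (H), which is done in [IK, Theorem 2.4] under a stronger assumption. Section 4 gives examples on the sharpness of the existence theorem.

## 2 Existence and Necessary Optimality

We recall two standard facts. Weak convergence $x^n\rightharpoonup x$ in $\ell^2$ implies convergence of each coordinate, and $t\mapsto|t|^p$ is lower semi-continuous for every $p\in[0,1]$. Fatou's lemma and weak lower semi-continuity of the norm therefore give

$$\Phi_p(x)\le\liminf_{n\to\infty}\Phi_p(x^n),\qquad J_p(x)\le\liminf_{n\to\infty}J_p(x^n). \tag{2.1}$$

Next, let $P$ be the orthogonal projection onto $N(A)$. If the range $R(A)$ is closed, then $A:N(A)^\perp\to R(A)$ has a bounded inverse. Hence there is a constant $C$ such that

$$|x|_2\le C|Ax|_2+|Px|_2\quad\text{for all }x\in\ell^2. \tag{2.2}$$

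### 2.1 Existence

**Theorem 2.1.** *Let $0<p\le1$, or let $p=0$ and assume* (H). *Then*

$$L=\{x\in\ell^2: J_p(x)<m_p+\beta\}$$

*is bounded in $\ell^2$. Every minimizing sequence has a weakly convergent subsequence, and the limit of any such subsequence solves* (1.1).

*Proof.* Both $|Ax|_2$ and $\Phi_p(x)$ are bounded on $L$. For $p>0$ the inequality $|x|_2^p\le\Phi_p(x)$ shows that $L$ is bounded.

Let $p=0$, and suppose that $x^n\in L$ and $|x^n|_2\to\infty$. Along a subsequence, $z^n=x^n/|x^n|_2\rightharpoonup z$. Since $Az^n\to0$, we have $Az=0$. Since $P$ has finite rank, $Pz^n\to Pz$ in norm, and (2.2) applied to $z^n$ gives $z\neq0$. By (2.1) the support of $z$ is finite, so coordinatewise convergence yields $\operatorname{supp}z\subset\operatorname{supp}x^n$ for large $n$. Fix such an $n$ and an index $i\in\operatorname{supp}z$, and set

$$y=x^n-\frac{x^n_i}{z_i}\,z .$$

Then $Ay=Ax^n$ and $\operatorname{supp}y\subset\operatorname{supp}x^n\setminus\{i\}$. Hence $J_0(y)\le J_0(x^n)-\beta<m_0$, which is a contradiction.

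In either case a minimizing sequence eventually lies in the bounded set $L$. The remaining assertions follow from weak compactness and (2.1). □

**Remark 2.1.** In [IK, Theorem 2.4] existence for $p=0$ is proved separately under the assumption that $|Ax|_2\to\infty$ as $|x|_2\to\infty$. This is a special case of (H). Indeed, choose $R>0$ such that $|Ax|_2\ge1$ whenever $|x|_2=R$. By homogeneity $|x|_2\le R|Ax|_2$ for all $x$, so $A$ is injective with closed range.

### 2.2 Necessary Optimality

Assumption (H) is not needed here. If $A_i=0$, then only the penalty depends on $x_i$, and $\bar x_i=0$ for every solution $\bar x$. For $A_i\ne0$ and $0\le p<1$ we set

$$\tau_i=\Big(\frac{2\beta(1-p)}{|A_i|_2^2}\Big)^{\frac1{2-p}},\qquad \mu_i=(2-p)\,\beta\,\tau_i^{\,p-1}. \tag{2.3}$$

Written out, $\mu_i$ is the threshold of [IK]:

$$\mu_i=\beta^{\frac1{2-p}}(2-p)\,(2(1-p))^{-\frac{1-p}{2-p}}\,|A_i|_2^{1-\frac p{2-p}}.$$

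For $p=1$ we take the limiting values $\tau_i=0$ and $\mu_i=\beta$.

**Theorem 2.2.** *Let $0\le p\le1$ and let $\bar x$ solve* (1.1). *For each $i$ with $A_i\ne0$ put $f_i=b-A\bar x+A_i\bar x_i$.*

*(a) If $|(A_i,f_i)|<\mu_i$, then $\bar x_i=0$.*

*(b) If $|(A_i,f_i)|=\mu_i$, then $\bar x_i=0$ or $\bar x_i=\tau_i\operatorname{sgn}(A_i,f_i)$.*

*(c) If $|(A_i,f_i)|>\mu_i$, then $|\bar x_i|>\tau_i$ and*

$$(A_i,A\bar x-b)+\frac{\beta p\,\bar x_i}{|\bar x_i|^{2-p}}=0. \tag{2.4}$$

*Proof.* Write $a=|A_i|_2^2$, $c=(A_i,f_i)$, $\tau=\tau_i$ and $\mu=\mu_i$. Varying only the $i$-th coordinate shows that $\bar x_i$ minimizes

$$F(t)=\frac a2t^2-ct+\beta|t|^p,$$

so $F(\bar x_i)\le F(0)=0$. For $t\ne0$ we have

$$\frac{F(t)}{|t|}=D(|t|)+(\mu-c\operatorname{sgn}t),\qquad D(r)=\frac a2r+\beta r^{p-1}-\mu. \tag{2.5}$$

If $p=1$, then $D(r)=\frac a2r$. If $p<1$, then $\frac a2\tau=(1-p)\beta\tau^{p-1}$ by (2.3), and thus

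$$D(s\tau)=\beta\tau^{p-1}\big[s^{p-1}-1-(p-1)(s-1)\big],\qquad s>0. \tag{2.6}$$

The bracket is positive for $s\neq1$, because the strictly convex function $s^{p-1}$ lies above its tangent at $1$ (Bernoulli's inequality). In both cases $D\ge0$, $D(r)>0$ for $r\ne\tau$, and $D(r)\to0$ as $r\to\tau$.

Suppose that $|c|\le\mu$ and $\bar x_i\neq0$. At $t=\bar x_i$ the two summands in (2.5) are nonnegative and their sum is nonpositive, so both vanish. Thus $|\bar x_i|=\tau$ and $c\operatorname{sgn}\bar x_i=\mu$. This proves (a) and (b).

Suppose that $|c|>\mu$. By (2.5), $F(r\operatorname{sgn}c)<0$ for $r>0$ near $\tau$. Hence $F(\bar x_i)<0$, so $\bar x_i\ne0$ and $F'(\bar x_i)=0$. This is (2.4), since $a\bar x_i-c=(A_i,A\bar x-b)$. Finally

$$0<\bar x_iF'(\bar x_i)-F(\bar x_i)=\frac a2\bar x_i^2-(1-p)\beta|\bar x_i|^p,$$

which means that $|\bar x_i|>\tau$. □

The three cases are exhaustive. Hence $|(A_i,f_i)|>\mu_i$ if and only if $|\bar x_i|>\tau_i$, and every nonzero coordinate satisfies $|\bar x_i|\ge\tau_i$. Theorem 2.2 therefore contains Theorem 2.2, Corollary 2.1 and Theorem 2.5 of [IK]. It also gives the sparsity estimate of [IK, Proposition 2.1(a)], which we need in the following form.

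**Corollary 2.1.** *Let $0\le p<1$, $A\ne0$ and $\sigma_p=\big(2\beta(1-p)/\sup_i|A_i|_2^2\big)^{\frac1{2-p}}$. Every solution $\bar x$ of* (1.1) *satisfies*

$$\Phi_0(\bar x)\le\sigma_p^{-p}\,\Phi_p(\bar x)\le\sigma_p^{-p}\,\frac{|b|_2^2}{2\beta}.$$

*Proof.* Each nonzero coordinate has modulus at least $\sigma_p$, and $\beta\Phi_p(\bar x)\le J_p(0)=\frac12|b|_2^2$. □

**Remark 2.2.** Bernoulli's inequality can be recovered from the statements of the two theorems. For $0\le p<1$ take

$$\beta=1,\qquad A=\sqrt{2(1-p)}\,I,\qquad b=\frac{2-p}{\sqrt{2(1-p)}}\,e_1 .$$

The problem decouples, with $\tau_1=1$ and $(A_1,f_1)=\mu_1=2-p$. By Theorems 2.1 and 2.2(b), the function $(1-p)t^2-(2-p)t+|t|^p$ attains its minimum, and can do so only at $0$ or $1$. It vanishes at both points, so it is positive elsewhere. Division by $t=s>0$ shows that the bracket in (2.6) is positive for $s\ne1$.

### 2.3 Multiplier Form for $p=0$ and $p=1$

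Let $\bar x$ solve (1.1) and set $\lambda=A^*(b-A\bar x)$, so that $(A_i,f_i)=\lambda_i+|A_i|_2^2\bar x_i$. For $p=0$ we have $\tau_i=\sqrt{2\beta}/|A_i|_2$ and $\mu_i=\sqrt{2\beta}\,|A_i|_2$, and Theorem 2.2 yields

$$\begin{cases}\bar x_i=0&\text{if }\big|\lambda_i+|A_i|_2^2\bar x_i\big|<\sqrt{2\beta}\,|A_i|_2,\\[1ex] \lambda_i=0&\text{if }\big|\lambda_i+|A_i|_2^2\bar x_i\big|>\sqrt{2\beta}\,|A_i|_2.\end{cases}$$

The primal-dual active set method of [IK] is built on this system.

For $p=1$, cases (a) and (b) give $\bar x_i=0$ and $|\lambda_i|\le\beta$, while case (c) gives $\lambda_i=\beta\operatorname{sgn}\bar x_i$. This is [IK, (2.18)–(2.19)] with multiplier $\lambda/\beta$.

## 3 Asymptotics as $p\to0^+$

By Remark 2.1 the next result contains the convergence assertion of [IK, Theorem 2.4]. It also allows a nontrivial nullspace. The last step, from weak to strong convergence, is as in [PH, Proposition 5].

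**Theorem 3.1.** *Assume* (H). *Let $p_n\in(0,1)$ tend to $0$, and let $x^n$ solve* (1.1) *with $p=p_n$. Then $\{x^n\}$ is bounded in $\ell^2$, and each weakly convergent subsequence converges in norm to a solution of* (1.1) *with $p=0$.*

*Proof.* Let $\bar x$ minimize $J_0$. By (H) we have $A\ne0$. Since $\sigma_p$ has a positive limit as $p\to0^+$, the numbers $\kappa_n=\max(1,\sigma_{p_n}^{-p_n})$ tend to $1$. As $\bar x$ has finite support, Corollary 2.1 gives

$$J_0(x^n)\le\kappa_nJ_{p_n}(x^n)\le\kappa_nJ_{p_n}(\bar x)\to J_0(\bar x)=m_0 .$$

Thus $\{x^n\}$ is a minimizing sequence for $J_0$. By Theorem 2.1 it is bounded, and if $x^n\rightharpoonup\hat x$ along a subsequence, then $J_0(\hat x)=m_0$.

Along this subsequence, weak lower semi-continuity of the quadratic term implies $\limsup\Phi_0(x^n)\le\Phi_0(\hat x)$. Moreover $\operatorname{supp}\hat x\subset\operatorname{supp}x^n$ for large $n$. The two supports are therefore eventually the same finite set, and the convergence is strong. □

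## 4 Examples

### 4.1 The Level $m_0+\beta$

For $p=0$ the strict inequality in the definition of $L$ cannot be relaxed. Let

$$Ax=(x_1-x_2,x_3,x_4,\dots),\qquad b=2\sqrt\beta\,e_1 .$$

Then (H) holds. We have $J_0(0)=2\beta$ and $J_0(x)\ge\beta$ for $x\ne0$, with equality at $x=b$. Thus $m_0=\beta$. The points $b+t(e_1+e_2)$, $t>0$, form an unbounded set on which $J_0=m_0+\beta$.

### 4.2 Assumption (H)

Neither half of (H) can be omitted from Theorem 2.1. Following [Lo, Section 5.2], we let the directions of the columns accumulate at $b$. Take $p=0$, $\beta=\frac14$, $b=e_1$ and

$$A_i=2^{-i}\Big(e_1+\frac1i\,g_i\Big),$$

where either $g_i=e_2$ for all $i$, or $g_i=e_{i+1}$ for all $i$. Both operators are bounded, since $\sum_i|A_i|_2^2<\infty$. The first has rank two and hence closed range. The second is injective.

In both cases $J_0(2^ie_i)=\frac14+\frac1{2i^2}\to\frac14$. If $\Phi_0(x)\ne1$, then $J_0(x)\ge\frac12$. If $\Phi_0(x)=1$, then $J_0(x)>\frac14$, because $b$ is not a multiple of a column. Hence $m_0=\frac14$ is not attained.

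## References

[AT] A. Auslender and M. Teboulle: *Asymptotic Cones and Functions in Optimization and Variational Inequalities*, Springer, 2003.

[BBGT] C. Baiocchi, G. Buttazzo, F. Gastaldi and F. Tomarelli: General existence theorems for unilateral problems in continuum mechanics, Arch. Rational Mech. Anal. 100 (1988), 149–189.

[G] M. Grasmair: Well-posedness and convergence rates for sparse regularization with sublinear $\ell^q$ penalty term, Inverse Probl. Imaging 3 (2009), 383–387.

[HJ] J. Huang, Y. Jiao, B. Jin, J. Liu, X. Lu and C. Yang: A unified primal dual active set algorithm for nonconvex sparse recovery, arXiv:1310.1147.

[IK] K. Ito and K. Kunisch: A variational approach to sparsity optimization based on Lagrange multiplier theory, Inverse Problems 30 (2014), 015001. Numbering refers to the preprint of October 7, 2013.

[KF] K. Knight and W. Fu: Asymptotics for lasso-type estimators, Ann. Statist. 28 (2000), 1356–1378.

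[Lo] D. A. Lorenz: Convergence rates and source conditions for Tikhonov regularization with sparsity constraints, J. Inverse Ill-Posed Probl. 16 (2008), 463–478.

[N] M. Nikolova: Description of the minimizers of least squares regularized with $\ell_0$-norm. Uniqueness of the global minimizer, SIAM J. Imaging Sci. 6 (2013), 904–937.

[PH] R. Plato and B. Hofmann: Sparse variational regularization with oversmoothing penalty term in the scale of sequence spaces, arXiv:2510.16821.

[SY] L. Shen and J. Yu: Exact series and error-controlled evaluation of the nonconvex $\ell_p$ proximity operator, arXiv:2606.31951.

[Z] C. A. Zarzer: On Tikhonov regularization with non-convex sparsity constraints, Inverse Problems 25 (2009), 025006.
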